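\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Nc}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\VCU}{\mathrm{VC}_{\U}}
\newcommand{\RS}{\mathrm{RS}_{\U}}

\title{The Label Complexity of Adversarially Robust ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-supervised adversarially robust PAC learning, the number of labels is governed by a dimension $\VCU$, and it can be far smaller than the number of examples. We ask how large this saving is for neural networks with unrestricted weights. Consider ReLU networks with $L$ hidden layers of width $k$, inputs in the Euclidean unit ball of $\R^d$, and perturbations of radius $\gamma$. For $\log_2\log_2k\le L\le k$ and $d\gtrsim\log k$, we show that the optimal number of \emph{labels} scales as $k\min\{d,k/\gamma^2\}+k^2L^2$, up to logarithmic factors, while the optimal number of \emph{examples} scales as $kdL+k^2L^2$. We determine both quantities for every $\ell_p$ norm. In high dimension the first layer costs $k^2/\gamma^2$ labels, which is $k$ times the cost of its $k$ neurons taken separately. The reason is that later layers can correct the errors that the adversary causes in it. Even a single hidden layer needs about $k^{3/2}/\gamma^2$ labels once $\gamma\lesssim1/\log k$.
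\end{abstract}

\section{Introduction}

Unlabeled data makes neural networks more robust to adversarial examples in practice \cite{alayrac,carmon}. Attias, Hanneke and Mansour \cite{ahm} showed that such a benefit is possible even in the distribution-free PAC model. The number of labels is characterized by a dimension $\VCU$, and the remaining examples that robust learning requires may be unlabeled. Their separations use specially built classes. The one standard class for which they evaluate $\VCU$ is halfspaces, where it is about $1/\gamma^2$ for Euclidean perturbations of radius $\gamma$. We ask about the class that motivated the model.
\begin{center}
\emph{How many labels does it take to learn a neural network robustly, when unlabeled data is available?}
\end{center}

Equivalently, how many points can a network shatter if its prediction must be constant on a ball of radius $\gamma$ around each of them? No bound is assumed on the weights, the Lipschitz constant or the output margin, and the hyperplanes of individual neurons may cut through the balls. It is therefore not obvious that the answer is smaller than the VC dimension. If it is, the halfspace case suggests that a first layer of $k$ neurons should contribute $k/\gamma^2$. We show that its contribution is indeed bounded independently of the input dimension, but that the correct value is $k^2/\gamma^2$.

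\paragraph{Background.}
Let $\Hc\subseteq\{0,1\}^\X$, and let $\U(x)\ni x$ be the set of perturbations of $x$. A predictor is \emph{robustly correct} on $(x,y)$ if it equals $y$ on all of $\U(x)$. Two dimensions of Montasser, Hanneke and Srebro \cite{mhs} will be used.

\begin{definition}[$\VCU$ and $\RS$]
Points $x_1,\dots,x_n$ are \emph{$\U$-shattered} if, for each $y\in\{0,1\}^n$, some $h\in\Hc$ is robustly correct on every $(x_i,y_i)$. They are \emph{robustly shattered} if there are points $z_i^0,z_i^1$ with $x_i\in\U(z_i^0)\cap\U(z_i^1)$ such that, for each $y\in\{0,1\}^n$, some $h\in\Hc$ is robustly correct on every $(z_i^{y_i},y_i)$. The largest sizes of such sets are $\VCU(\Hc)$ and $\RS(\Hc)$, respectively.
\end{definition}

Always $\VCU\le\RS\le\VC$. The first of these determines the number of labels. The other two bound the total number of examples from below and from above (Theorem~\ref{thm:known}).

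\paragraph{Main contributions.}
Let $\Nc$ be the class of ReLU networks with $L$ hidden layers of width $k$ on the unit ball of $\ell_p^d$, with $\ell_p$ perturbations of radius $\gamma$. Put
\[
q=\max\Big\{2,\frac p{p-1}\Big\},\qquad D=\min\Big\{d,\Big(\frac{\sqrt k}{\gamma}\Big)^{q}\Big\}.
\]
Thus $D=\min\{d,k/\gamma^2\}$ for $2\le p\le\infty$, and we set $D=d$ for $p=1$.
\begin{itemize}
\item In Section~\ref{sec:total} we show that $\RS(\Nc)=\Omega(kdL)$. The total number of examples therefore grows linearly with the input dimension.
\item In Section~\ref{sec:labels} we prove that $\VCU(\Nc)=\tilde O(kD+k^2L^2)$ at every depth. Our main result is a matching lower bound: for every $1\le p\le\infty$ and $\log_2\log_2k\le L\le k$,
\[
\VCU(\Nc)=\tilde\Theta\big(kD+k^2L^2\big),\qquad \RS(\Nc)=\tilde\Theta\big(kdL+k^2L^2\big).
\]
This determines the number of labels and the number of examples up to logarithmic factors. It also determines the sample complexity of ordinary $0$-$1$ learning when the data has distance $\gamma$ from the decision boundary of the network.
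\item In Section~\ref{sec:shallow} we show that one hidden layer already has $\VCU=\tilde\Omega(k^{3/2}/\gamma^2)$, for $\gamma\lesssim1/\log k$ and large $d$. So no bound of the form $k\cdot\mathrm{poly}(\log k,1/\gamma)$ holds at any depth. Below depth $\log_2\log_2k$ our upper and lower bounds do not match in general.
\end{itemize}

\paragraph{Related work.}
\emph{Robust learning.} We rely on the semi-supervised characterization of \cite{ahm}, and on the recent theorem that robust learning needs a number of examples linear in the VC dimension \cite{hs,mon}. Margin bounds for networks \cite{bft} and their robust versions \cite{afm,wm,yrb} depend on weight norms and on an output or all-layer margin. They do not bound $\VCU$, which places no restriction on these quantities.

\smallskip\noindent\emph{Margins in the input space.} The idea that such a margin permits dimension reduction is due to Arriaga and Vempala \cite{av}. It was used for concepts of low intrinsic dimension in \cite{ckkms}. Our upper bound follows this idea, with random projections replaced by an argument that works in every norm. For halfspaces in general norms see \cite{almw,gurvits}. For polyhedra with $k$ facets, a Euclidean input margin $\gamma$ implies a margin $\gamma^2/2$ with respect to the facets, which gives the bound $\tilde O(k/\gamma^4)$ \cite{gkkn,pv}. Our lower bounds rule out an analogous bound for networks.

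\smallskip\noindent\emph{Robust memorization.} The law of robustness \cite{bln,bs,shmalo} says that a network with one hidden layer and bounded Lipschitz constant needs nearly one neuron per point to fit random labels on \emph{random} points. Another line of work asks how large a network must be to fit \emph{every} separated data set robustly \cite{eys,gao,kmy}. Label complexity depends instead on the data set that is \emph{easiest} to shatter.

\smallskip\noindent\emph{Techniques.} We use bit extraction \cite{bhlm,bmm}, volumetric spanners \cite{hk} obtained by an exchange argument as in \cite{bmv}, and the method of Bombieri and Vaaler \cite{bv} for finding lattice points. Our decoder is related to the parallel decoding of expander codes \cite{ss} and to the doubly logarithmic convergence of Hopfield networks \cite{kp}.

\section{Preliminaries}\label{sec:prelim}

Fix $1\le p\le\infty$ and $0<\gamma<1$. Let $\X=\{x\in\R^d:\|x\|_p\le1\}$ and $\U(x)=\{z\in\X:\|z-x\|_p\le\gamma\}$. Write $\sigma(t)=\max\{t,0\}$, applied coordinatewise. The class $\Nc=\Nc(d,k,L)$ consists of the classifiers $\I[f(x)>0]$ with
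\[
f=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1 ,
\]
where the $A_t$ are arbitrary affine maps and each of the $L$ hidden layers has $k$ neurons. One neuron can carry a nonnegative value through a layer, and $f>0$ if and only if $\sigma(f)>0$. Hence $\Nc$ contains all narrower and shallower networks.

The letters $c,C$ denote sufficiently small and sufficiently large positive absolute constants, and $\log$ is the natural logarithm. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides polylogarithmic factors, whose constants and exponents may depend on $p$. For $p=1$ we have $q=\infty$, and an expression $\min\{d,(\cdot)^{q/2}\}$ means $d$.

\paragraph{Realizable robust PAC learning.}
The robust error of a predictor is the probability that it is not robustly correct on a random example. A distribution is \emph{robustly realizable} if the infimum of the robust error over $\Hc$ is zero. A semi-supervised learner receives $m_l$ labeled and $m_u$ unlabeled independent examples. For every robustly realizable distribution it must output, with probability $1-\delta$, a predictor of robust error at most $\epsilon$. The predictor need not belong to $\Hc$.

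\begin{theorem}[\cite{ahm,hs,mhs}]\label{thm:known}
Let $\VCU(\Hc)\ge2$ and $\epsilon,\delta\le c$.
\begin{enumerate}
\item[(a)] Some learner succeeds with
\[
m_l=O\Big(\frac{\VCU}{\epsilon}\log^2\frac{\VCU}{\epsilon}+\frac{\log(1/\delta)}\epsilon\Big),\qquad m_u=O\Big(\frac{\VC+\log(1/\delta)}{\epsilon}\Big).
\]
\item[(b)] Every learner needs $m_l=\Omega(\VCU/\epsilon)$ and $m_l+m_u=\Omega(\RS/\epsilon)$.
\item[(c)] If only the $0$-$1$ error is required to be at most $\epsilon$, the same upper and lower bounds on $m_l$ hold with $m_u=0$.
\end{enumerate}
\end{theorem}

Part (a) is \cite[Theorem 4.2]{ahm}, with the learner of \cite[Theorem 1]{hs} as its supervised subroutine. Part (b) is \cite[Corollary 4.5]{ahm}, which uses \cite[Theorem 10]{mhs}. Part (c) is \cite[Theorem 6.2]{ahm}. Appendix~\ref{app:prelim} lists the other results that we cite.

\section{Warm-up: the total number of examples}\label{sec:total}

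We first show that robust realizability does not reduce the contribution of the first layer to the total number of examples.

\begin{theorem}\label{thm:rs}
If $k\ge C$, $d\ge C\log k$, $L\ge1$ and $\gamma\le1/4$, then $\RS(\Nc)\ge c\,kdL$.
\end{theorem}

The proof is in Appendix~\ref{app:total}. It takes a set that is shattered in the ordinary sense and lies in a hyperplane. At each of its points it places two balls that touch the hyperplane from opposite sides. Adding a steep linear function to the network then extends the label of the point to the appropriate ball. Pairs of touching or nearly touching balls also appear in the lower bounds of \cite{gao,mhs}. The argument uses the fact that the learner is evaluated at the same radius at which the data is realizable.

\section{Near-optimal label complexity}\label{sec:labels}

We now bound $\VCU$ from both sides. All proofs for this section are in Appendix~\ref{app:labels}.

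\paragraph{Outline of the upper bound.}
A network sees its input only through $k$ linear functionals. In their span we find $2k$ functionals of norm at most one such that changing each of their values by about $\gamma/\sqrt k$ has the same effect as some legal perturbation. A robust prediction is therefore determined by these values at precision $\gamma/\sqrt k$. At this precision one functional carries $\tilde O(D)$ bits, and what remains is a network with only $2k$ inputs.

\begin{theorem}\label{thm:upper}
For all $d,k,L\ge1$,
\[
\VCU(\Nc)\le C_p\,kD\log(2k/\gamma)+C\,k^2L^2\log(2kL),
\]
where $C_p$ depends only on $p$ for $p<\infty$, and $C_\infty=C\log(2d)$.
\end{theorem}

\paragraph{Outline of the lower bound.}
A neuron that works at precision $\gamma/\sqrt k$ is far from robust, and the adversary can corrupt any one of them. However, if their weights are masked by random signs, one perturbation can corrupt only a small fraction of them. We use the first layer as a table with about $D$ entries. Each entry is a word of length about $k$ from an error-correcting code. An input consists of the index of an entry and the index of a position in it.

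The code must be decodable by a shallow network of width $k$. We take the integer vectors whose image under a fixed random rotation is again close to an integer vector. There are exponentially many of them. Rotating and rounding takes one layer and, up to a logarithmic factor, squares the fraction of wrong coordinates. After about $\log_2\log_2k$ layers no errors remain.

\begin{theorem}\label{thm:deep}
If $k\ge C$, $d\ge C\log k$, $L\ge3$ and $\gamma\le c$, then
\[
\VCU(\Nc)\ge\frac{ck}{\log k}\,\min\bigg\{d,\Big(\frac{c\,k^{1-2^{2-L}}}{q\gamma^2\log k}\Big)^{q/2}\bigg\}.
\]
\end{theorem}

The second term of Theorem~\ref{thm:upper} is necessary for a simpler reason. The first layer can remove the perturbation from a short address, after which standard bit extraction applies.

\begin{proposition}\label{prop:inner}
If $k\ge C$, $d\ge C\log k$, $2\le L\le k$ and $\gamma\le1/32$, then $\VCU(\Nc)\ge c\,k^2L^2$.
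\end{proposition}

Together these give the main result.

\begin{theorem}\label{thm:main}
Fix $1\le p\le\infty$. If $k\ge C$, $d\ge C\log k$, $\log_2\log_2k\le L\le k$ and $\gamma\le c$, then
\[
\VCU(\Nc)=\tilde\Theta(kD+k^2L^2),\qquad \RS(\Nc),\ \VC(\Nc)=\tilde\Theta(kdL+k^2L^2).
\]
Consequently, for $\epsilon,\delta\le c$, the sample sizes
\[
m_l=\tilde\Theta\Big(\frac{kD+k^2L^2}{\epsilon}\Big),\qquad m_l+m_u=\tilde\Theta\Big(\frac{kdL+k^2L^2}{\epsilon}\Big)
\]
are each necessary, and together sufficient, for semi-supervised robust learning of $\Nc$. The first is also the sample complexity of learning $\Nc$ with the $0$-$1$ loss under robust realizability.
\end{theorem}

\begin{remark}
Up to logarithms, unlabeled data thus reduces the number of labels by the factor
\[
1+\min\Big\{\frac d{kL},\ \frac{dL}{D}\Big\}.
\]
For $p>1$ and fixed $k,L,\gamma$, this grows linearly with $d$. For $p=1$ it is $O(L)$. When $kL\ge d$ it is constant. A substantial benefit of unlabeled data for such large fully connected networks must therefore rest on further assumptions, for example on the distribution or on the weights.
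\end{remark}

\section{One hidden layer}\label{sec:shallow}

With one hidden layer there is no room for iterative decoding. The output neuron can still compute one coordinate of the Walsh--Hadamard transform of the stored word, and this coordinate tolerates about $\sqrt k$ errors. The proof of the next theorem is in Appendix~\ref{app:shallow}.

\begin{theorem}\label{thm:shallow}
If $k\ge C$, $d\ge C\log k$, $L\ge1$ and $\gamma\le c/\log k$, then
\[
\VCU(\Nc)\ge\frac{ck}{\log k}\,\min\bigg\{d,\Big(\frac{c}{q\gamma^2}\sqrt{\frac k{\log k}}\,\Big)^{q/2}\bigg\}.
\]
\end{theorem}

Take $L=1$ and $p=2$. If $d\le\sqrt k/\gamma^2$, then $\VCU=\tilde\Theta(kd)$, and unlabeled data saves at most logarithmic factors. For larger $d$, the dimension $\VCU$ lies between $\tilde\Omega(k^{3/2}/\gamma^2)$ and $\tilde O(k^2/\gamma^2)$. In particular, $\tilde O(n^{2/3})$ neurons can fit every labeling of a suitable set of $n$ points robustly, at radius $c/\log n$. This does not contradict the law of robustness, which concerns random points and the global Lipschitz constant.

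\paragraph{Open question.}
Is $k^{3/2}/\gamma^2$ the correct order for one hidden layer in high Euclidean dimension? More generally, is growing depth needed to reach $k^2/\gamma^2$?

{\small
\begin{thebibliography}{99}
\bibitem{alayrac} J.-B. Alayrac, J. Uesato, P.-S. Huang, A. Fawzi, R. Stanforth and P. Kohli. Are labels required for improving adversarial robustness? \emph{NeurIPS}, 2019.
\bibitem{av} R. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning} 63, 2006.
\bibitem{almw} Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221.
\bibitem{ahm} I. Attias, S. Hanneke and Y. Mansour. A characterization of semi-supervised adversarially robust PAC learnability. arXiv:2202.05420.
\bibitem{afm} P. Awasthi, N. Frank and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. \emph{ICML}, 2020.
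\bibitem{bft} P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20, 2019.
\bibitem{bmm} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{bmv} A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. \emph{NeurIPS}, 2023.
\bibitem{bv} E. Bombieri and J. Vaaler. On Siegel's lemma. \emph{Invent. Math.} 73, 1983.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bln} S. Bubeck, Y. Li and D. Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
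\bibitem{bs} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{carmon} Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang and J. Duchi. Unlabeled data improves adversarial robustness. \emph{NeurIPS}, 2019.
\bibitem{ckkms} G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. \emph{COLT}, 2024.
\bibitem{eys} A. Egosi, G. Yehudai and O. Shamir. Logarithmic width suffices for robust memorization. \emph{COLT}, 2025.
\bibitem{gao} R. Gao, T. Cai, H. Li, C.-J. Hsieh, L. Wang and J. Lee. Convergence of adversarial training in overparametrized neural networks. \emph{NeurIPS}, 2019.
\bibitem{gkkn} L.-A. Gottlieb, E. Kaufman, A. Kontorovich and G. Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719.
\bibitem{gurvits} L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. \emph{Theoret. Comput. Sci.} 261, 2001.
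\bibitem{hs} S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
\bibitem{hk} E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{JMLR} 17, 2016.
\bibitem{kmy} Y. Kim, C. Moon and C. Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. arXiv:2510.24643.
\bibitem{kp} J. Koml\'os and R. Paturi. Convergence results in an associative memory model. \emph{Neural Networks} 1, 1988.
\bibitem{mv} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 2003.
\bibitem{mon} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
\bibitem{mhs} O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.
\bibitem{pv} S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
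\bibitem{shmalo} Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
\bibitem{ss} M. Sipser and D. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{vaaler} J. Vaaler. A geometric inequality with applications to linear forms. \emph{Pacific J. Math.} 83, 1979.
\bibitem{wm} C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284.
\bibitem{yrb} D. Yin, K. Ramchandran and P. Bartlett. Rademacher complexity for adversarially robust generalization. \emph{ICML}, 2019.
\end{thebibliography}}

\appendix

\section{Additional preliminaries for Section~\ref{sec:prelim}}\label{app:prelim}

\paragraph{Cited results.}
We use the Sauer--Shelah lemma and Khintchine's inequality $(\E|\sum_i\varepsilon_ia_i|^q)^{1/q}\le\sqrt q\,\|a\|_2$, where $q\ge2$ and the $\varepsilon_i$ are independent uniform signs. We also use the following results.
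\begin{enumerate}
\item[(F1)] ReLU networks with $W$ parameters and $L$ layers have VC dimension $O(WL\log W)$ \cite{bhlm}. Hence $\Nc(d,k,L)$, as a class on all of $\R^d$, has VC dimension $O((kdL+k^2L^2)\log(2kdL))$.
\item[(F2)] For $0<\alpha<1$ and any probability measure $\mu$, a class of functions bounded by $1$ has an $\alpha$-cover in $L_2(\mu)$ of size at most $(2/\alpha)^{C\,\mathrm{fat}(c\alpha)}$, where $\mathrm{fat}$ is its fat-shattering dimension \cite[Theorem 1]{mv}.
\item[(F3)] The intersection of $[-1,1]^N$ with an $r$-dimensional linear subspace has $r$-dimensional volume at least $2^r$ \cite{vaaler}.
\item[(F4)] If $F$ is convex and $\lambda$-Lipschitz in the Euclidean norm, then $\Pr(F(\varepsilon)>\E F(\varepsilon)+t\lambda)\le e^{-t^2/8}$ for $t>0$ \cite[Theorem 6.10]{blm}.
\end{enumerate}

\paragraph{Small networks.}
The \emph{staircase} of a function $g$ on $\{-K,\dots,K\}$ is the continuous function on $\R$ that equals $g(j)$ on each interval $[j-\frac14,j+\frac14]$, is affine between consecutive intervals, and is constant beyond the outermost ones. It is a constant plus a linear combination of $4K$ ReLUs. Its values lie between $\min g$ and $\max g$.

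\begin{lemma}[Addresses]\label{lem:address}
Let $w\le k$ and $r=\lceil16\log(2k)\rceil$. There are unit vectors $u_1,\dots,u_w\in\ell_p^r$ and functions $\chi_1,\dots,\chi_w$, each a linear combination of two neurons, such that $\chi_j(z)=\I[j=l]$ whenever $\|z-u_l\|_p\le1/8$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality and a union bound, there are $s_1,\dots,s_w\in\{\pm1\}^r$ with $\langle s_j,s_l\rangle\le r/2$ for $j\ne l$. Let $u_l=r^{-1/p}s_l$. The functional $\phi_j=r^{1/p-1}\langle s_j,\cdot\rangle$ has norm one. So $\phi_j(z)\ge7/8$ if $j=l$, and $\phi_j(z)\le5/8$ otherwise. Take $\chi_j=4\sigma(\phi_j-\frac58)-4\sigma(\phi_j-\frac78)$.
\end{proof}

\begin{lemma}[Bit extraction, after \cite{bhlm,bmm}]\label{lem:bits}
There is a network of width $7$ with $2\ell$ hidden layers that maps $(\beta,t)$ to $b_t$ whenever $t\in[\ell]$ and $\beta=\sum_{s=1}^\ell b_s2^{-s}$ with $b_s\in\{0,1\}$. For $\ell=1$ no hidden layer is needed.
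\end{lemma}
\begin{proof}
Maintain $\beta$, $t$ and a sum that starts at zero. In round $s=1,\dots,\ell$, one layer computes $|t-s|$ and the leading bit $b=2^\ell\big(\sigma(\beta-\frac12+2^{-\ell})-\sigma(\beta-\frac12)\big)$. A second layer replaces $\beta$ by $2\beta-b$ and adds $\sigma(b-|t-s|)$ to the sum. The final sum is $b_t$. For $\ell=1$, output $2\beta$.
\end{proof}

\section{Proofs for Section~\ref{sec:total}}\label{app:total}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
For $p<\infty$ let $v=e_d$ and $\phi(x)=x_d$. For $p=\infty$ let $v=(1,\dots,1)$ and $\phi(x)=\frac1d\sum_ix_i$. In both cases $|\phi|\le1$ on $\X$, and $v$ is the only point of $\X$ where $\phi=1$.

Let $n=\lfloor d/2\rfloor$ and $\ell=\max\{1,\lfloor(L-1)/2\rfloor\}$, and choose $r$ with $k/4<2^r\le k/2$. For $i\in[n]$, $j\in\{0,1\}^r$ and $t\in[\ell]$, let
\[
x_{ijt}=\tfrac14\big(e_i,\ j/r,\ t/\ell,\ 0,\dots,0,\ *\big),
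\]
where $e_i\in\R^n$ and the last coordinate is chosen so that $\phi(x_{ijt})=0$. These are at least $c\,kdL$ points of norm at most $3/4$. To each such point $x$ attach $z^1=x+\gamma v$ and $z^0=x-\gamma v$. Both lie in $\X$, and $x\in\U(z^0)\cap\U(z^1)$.

Given labels $y_{ijt}$, put $\beta_{ij}=\sum_ty_{ijt}2^{-t}\in[0,1)$. For each $j'\in\{0,1\}^r$ there is an affine function whose value at $x_{ijt}$ is $\beta_{ij'}-\|j-j'\|_1$. The ReLUs of these $2^r$ functions sum to $\beta_{ij}$ at $x_{ijt}$. One more neuron carries $t$. By Lemma~\ref{lem:bits} we obtain a network function $g$, with $L$ hidden layers of width at most $k-1$, such that $g(x_{ijt})=y_{ijt}-\frac12$. The remaining neuron of each layer carries $\phi+1$, so we can realize $f=g+M\phi$ on $\X$ for any $M>0$.

Suppose that $x$ has label $1$. On $\U(z^1)$ we have $\phi\ge0$, with equality only at $x$. The compact set $\{z\in\U(z^1):g(z)\le0\}$ does not contain $x$, so $\phi$ is bounded away from zero on it. Hence $f>0$ on $\U(z^1)$ for all large $M$. In the same way, if $x$ has label $0$, then $f<0$ on $\U(z^0)$ for all large $M$. There are finitely many points, so one $M$ works for all of them.
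\end{proof}

\section{Proofs for Section~\ref{sec:labels}}\label{app:labels}

\subsection*{The upper bound}

We write $\Phi^+$ for the Moore--Penrose pseudoinverse of $\Phi$.

\begin{lemma}\label{lem:spanner}
Let $\|\cdot\|$ be any norm on $\R^d$ and let $W\in\R^{k\times d}$. There is $\Phi\in\R^{2k\times d}$, with rows of dual norm at most one, such that for all $x\in\R^d$ and $w\in\R^{2k}$ some $z$ satisfies
\[
Wz=W\Phi^+w\qquad\text{and}\qquad\|z-x\|\le\|w-\Phi x\|_2 .
\]
\end{lemma}
\begin{proof}
Assume $W\ne0$, as otherwise $\Phi=0$ works. Let $E$ be the row space of $W$, and let $K$ be the set of its elements of dual norm at most one. Choose $\phi_1,\dots,\phi_{2k}\in K$, with repetitions allowed, to maximize the determinant of $S=\sum_j\phi_j\phi_j^\top$ as an operator on $E$. Let these be the rows of $\Phi$. The maximum is positive, so they span $E$, and $W\Phi^+\Phi=W$.

The numbers $\tau_j=\phi_j^\top S^{-1}\phi_j$ sum to $\dim E\le k$, so some $\tau_j\le1/2$. Take $\phi\in K$ and put $\tau=\phi^\top S^{-1}\phi$. Replacing $\phi_j$ by $\phi$ multiplies the determinant by
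\[
(1+\tau)(1-\tau_j)+(\phi^\top S^{-1}\phi_j)^2\ge(1+\tau)/2 .
\]
Maximality gives $\tau\le1$. Now $\phi=\Phi^\top\lambda$ for $\lambda=\Phi S^{-1}\phi$, and $\|\lambda\|_2^2=\tau\le1$. By duality, every $\xi\in\R^d$ therefore satisfies
\[
\min\{\|\xi'\|:W\xi'=W\xi\}=\max_{\phi\in K}\langle\phi,\xi\rangle\le\|\Phi\xi\|_2 .
\]
Apply this to $\xi=\Phi^+(w-\Phi x)$, for which $\|\Phi\xi\|_2\le\|w-\Phi x\|_2$, and let $z=x+\xi'$ for a minimizer $\xi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $x_1,\dots,x_n$ be $\U$-shattered, and put $x_i'=(1-\gamma/2)x_i$. The whole $\ell_p$ ball of radius $\gamma/2$ around $x_i'$ lies in $\U(x_i)$. Let $\alpha=\gamma/(20\sqrt{2k})$. Let $\mathcal C$ be a smallest $\alpha$-cover of the linear functionals of norm at most one, in $L_2$ of the uniform measure on $x_1',\dots,x_n'$.

Fix a labeling $y$ and a network $h$ that is robustly correct on every $(x_i,y_i)$. Apply Lemma~\ref{lem:spanner} to its first weight matrix, and replace each row of $\Phi$ by its approximation in $\mathcal C$. Evaluating these approximations at $x'_i$ gives vectors $w_i\in\R^{2k}$ with
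\[
\frac1n\sum_i\|w_i-\Phi x_i'\|_2^2\le2k\alpha^2=\frac{\gamma^2}{400}.
\]
So $\|w_i-\Phi x_i'\|_2\le\gamma/2$ for all but at most $n/100$ indices. For each such index the lemma gives $z\in\U(x_i)$ with $h(\Phi^+w_i)=h(z)=y_i$.

The classifier $h\circ\Phi^+$ belongs to $\Nc(2k,k,L)$. By (F1), this class has VC dimension $V=O(k^2L^2\log(2kL))$. There are at most $|\mathcal C|^{2k}$ possible sequences $(w_i)$, and at most $2^{n/10}$ subsets of $[n]$ have size at most $n/100$. If $n\ge V$, the Sauer--Shelah lemma gives
\[
2^n\le|\mathcal C|^{2k}\,(en/V)^V\,2^{n/10}.
\]
In either case $n\le C(V+k\log|\mathcal C|)$.

It remains to bound $|\mathcal C|$. A net of the dual unit ball gives $\log|\mathcal C|\le d\log(3/\alpha)$. Next, suppose that $z_1,\dots,z_N\in\X$ are shattered at scale $t$ by functionals of norm at most one. Summing the shattering inequalities and averaging over the signs gives $tN\le\E\|\sum_i\varepsilon_iz_i\|_p$. The right side is at most $N^{1/p}$ for $p\le2$, at most $\sqrt{pN}$ for $2\le p<\infty$, and at most $\sqrt{2N\log(2d)}$ for $p=\infty$. So for $p>1$ we have $\mathrm{fat}(t)\le C_pt^{-q}$. By (F2), after enlarging $C_p$, we obtain $\log|\mathcal C|\le C_pD\log(2k/\gamma)$.
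\end{proof}

\subsection*{The code}

Set $B=33$ and $\Sigma=\{-B,\dots,B\}$. Given an orthogonal matrix $O\in\R^{m\times m}$, call $(a,b)\in\Sigma^m\times\Sigma^m$ a \emph{codeword} if
\[
\|Oa-b\|_\infty\le\tfrac18\qquad\text{and}\qquad\|O^\top b-a\|_\infty\le\tfrac18 .
\]

\begin{lemma}\label{lem:code}
For every orthogonal $O$ there are a set $J\subseteq[m]$ with $|J|\ge cm$ and a number $\theta\in(\mathbb Z+\frac12)\cap(-B,B)$ with the following property. For each $y\in\{0,1\}^J$, some codeword $(a,b)$ has $\I[b_l>\theta]=y_l$ for all $l\in J$.
\end{lemma}
\begin{proof}
The map $Q(a,b)=(O^\top b,Oa)$ on $\R^{2m}$ is symmetric, with $Q^2=I$ and trace zero. So its eigenvalues $1$ and $-1$ each have multiplicity $m$. Define $M:\R^{2m}\to\R^{4m}$ by $Mw=(w/B,\ 8(Qw-w))$. The codewords are the integer points of the symmetric convex body $K=\{w:\|Mw\|_\infty\le1\}$.

The eigenvalues of $M^\top M$ are $B^{-2}$ and $B^{-2}+256$, each with multiplicity $m$. The set $MK$ is a $2m$-dimensional central section of the cube, so (F3) gives
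\[
\mathrm{vol}(K/2)\ge\det(M^\top M)^{-1/2}\ge\big(B/\sqrt{257}\big)^m\ge2^m .
\]
By averaging, some translate of $K/2$ contains at least $2^m$ integer points. Subtracting one of them from all of them yields $2^m$ codewords.

In a codeword, $b$ determines $a$ by rounding $O^\top b$. In turn, $b$ is determined by the $2B$ sets $\{l:b_l>\theta\}$, for $\theta\in(\mathbb Z+\frac12)\cap(-B,B)$. So for some $\theta$, at least $2^{m/(2B)}$ different sets occur. By the Sauer--Shelah lemma they shatter a set of size at least $cm$.
\end{proof}

The next lemma provides a rotation for which errors disappear quickly. Let $\rho$ be the staircase of the identity on $\Sigma$, applied coordinatewise. For $w\in\R^m$ and $a\in\Sigma^m$ write $\Delta(w,a)=|\{j:|w_j-a_j|>1/4\}|$.

\begin{lemma}\label{lem:decode}
There is an absolute constant $C_1\ge2$ such that, for every $m\ge2$ and $\kappa=C_1\log m$, some orthogonal $O$ has the following property. Let $P\in\{O,O^\top\}$, and let $a,a'\in\Sigma^m$ satisfy $\|Pa-a'\|_\infty\le1/8$. Then for all $w\in\R^m$ and $0\le\eta\le1$,
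\[
\Delta(w,a)\le\eta m/\kappa\quad\Longrightarrow\quad\Delta(P\rho(w),a')\le\eta^2m/\kappa .
\]
\end{lemma}
\begin{proof}
We first choose $O$ so that, for every $s\in[m]$ and all $u,v$ with at most $s$ nonzero coordinates each,
\begin{equation}\label{eq:sparse}
|\langle u,Ov\rangle|\le C_0\sqrt{\frac{s\log m}{m}}\ \|u\|_2\|v\|_2 .
\end{equation}
Let $O$ be Haar distributed. For fixed unit vectors, $\Pr(|\langle u,Ov\rangle|>t)\le2e^{-mt^2/2}$. Take a $\frac14$-net of the unit sphere of each $s$-dimensional coordinate subspace, with at most $(9m)^s$ points in all. The supremum over pairs of $s$-sparse unit vectors is at most twice the maximum over pairs of net points. So \eqref{eq:sparse} fails for a given $s$ with probability at most $2(9m)^{2s}m^{-C_0^2s/8}$. This is at most $4^{-s}$ for a large absolute constant $C_0$, so a suitable $O$ exists. Its transpose also satisfies \eqref{eq:sparse}. Put $C_1=(16BC_0)^2$.

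Let $s=\Delta(w,a)$ and $v=\rho(w)-a$. The vector $v$ has at most $s$ nonzero coordinates, each of absolute value at most $2B$. Every coordinate counted by $\Delta(P\rho(w),a')$ has $|(Pv)_j|>1/8$. If $s=0$ there are no such coordinates. Otherwise, consider any $s'$ of them with $1\le s'\le s$. Let $u$ carry the signs of $Pv$ on these coordinates and vanish elsewhere. By \eqref{eq:sparse},
\[
\frac{s'}8<C_0\sqrt{\frac{s\log m}m}\,\sqrt{s'}\cdot2B\sqrt s,
\qquad\text{so}\qquad s'<\frac{\kappa s^2}m .
\]
Since $\kappa s/m\le1$, the value $s'=s$ is impossible. Hence there are fewer than $s$ such coordinates. If there are any, applying the inequality to all of them bounds their number by $\kappa s^2/m\le\eta^2m/\kappa$.
\end{proof}

\subsection*{Storing words in the first layer}

Let $R\ge1$ be an integer. Consider matrices $G$ with entries in $\{0,\pm1\}$ and $n$ columns, whose rows form $m$ blocks $I_1,\dots,I_m$ of $2BR$ rows each. We say that $G$ \emph{stores} the words $a^1,\dots,a^n\in\Sigma^m$ if
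\begin{equation}\label{eq:store}
\sum_{\nu\in I_j}|G_{\nu i}|=R\,(a^i_j+B)\qquad\text{for all }i\in[n],\ j\in[m].
\end{equation}
A vector $\xi\in\R^n$ \emph{corrupts} row $\nu$ if $|(G\xi)_\nu|>1/8$. It \emph{damages} a block if it corrupts more than $R/4$ of the rows in that block. Let $q^*=\min\{p,2\}$, which is the exponent conjugate to $q$.

\begin{lemma}\label{lem:store}
There is an absolute constant $c_0>0$ for which the following holds. Let $s\ge1$ be an integer and $\gamma\le c_0\sqrt{R/(R+\log m)}$. Suppose that
\begin{equation}\label{eq:n}
p=1,\qquad\text{or}\qquad n\le\max\Big\{1,\Big(\frac{c_0^2\,sR}{q\gamma^2}\Big)^{q/2}\Big\}.
\end{equation}
Then any $n$ words are stored by some $G$ such that every $\xi$ with $\|\xi\|_{q^*}\le4\gamma$ damages fewer than $s$ blocks.
\end{lemma}
\begin{proof}
Choose the positions of the nonzero entries according to \eqref{eq:store}, and give them independent uniform signs. Take $c_0\le1/32$. If $p=1$ or $n=1$, then $\|G\xi\|_\infty\le\|\xi\|_1\le4\gamma\le1/8$, and no row is corrupted. Assume now that $p>1$ and $n>1$.

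Put $N=s(\lfloor R/4\rfloor+1)\ge sR/4$. Let $\mathcal V$ be the set of vectors with entries in $\{0,\pm1\}$ that have exactly $N$ nonzero entries, all within at most $s$ blocks. Then $|\mathcal V|\le m^s3^{2BRs}$. If $\xi$ damages $s$ blocks, the signs of $G\xi$ on $N$ corrupted rows of these blocks give $v\in\mathcal V$ with
\[
N/8<\langle v,G\xi\rangle\le4\gamma\,\|G^\top v\|_q .
\]
It therefore suffices to find signs for which $\|G^\top v\|_q\le N/(32\gamma)$ for all $v\in\mathcal V$.

Fix $v$. By Khintchine's inequality, $\E\|G^\top v\|_q\le n^{1/q}\sqrt{qN}$. As a function of the signs, $\|G^\top v\|_q$ is convex. It is $\sqrt N$-Lipschitz because $q\ge2$. By (F4) and a union bound, some choice of signs gives, for all $v\in\mathcal V$,
\[
\|G^\top v\|_q\le\sqrt N\Big(\sqrt q\,n^{1/q}+C\sqrt{s(R+\log m)}\Big)
\le\sqrt N\,(1+C)\,\frac{c_0\sqrt{sR}}\gamma\le\frac{2(1+C)c_0N}{\gamma}.
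\]
Take $c_0\le1/(64(1+C))$.
\end{proof}

The columns of $G$ are selected by points of $\ell_p^n$ as follows. If $n$ is a power of two, there are unit vectors $v_1,\dots,v_n\in\ell_p^n$ and a linear map $T$ such that
\begin{equation}\label{eq:embed}
Tv_i=e_i\qquad\text{and}\qquad\|T\xi\|_{q^*}\le\|\xi\|_p\quad\text{for all }\xi .
\end{equation}
For $p\le2$ take $v_i=e_i$ and $T=I$. For $p>2$ let $H$ be an $n\times n$ Hadamard matrix, and take $v_i=n^{-1/p}He_i$ and $T=n^{1/p-1}H^\top$. Then $\|T\xi\|_2=n^{1/p-1/2}\|\xi\|_2\le\|\xi\|_p$.

\subsection*{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
\emph{Parameters.} Let $m=\lfloor c_1k/\log k\rfloor$ for a small absolute constant $c_1$. Take $O,\kappa$ from Lemma~\ref{lem:decode}, and then $J,\theta$ from Lemma~\ref{lem:code}. Put
\[
R=\lceil\log m\rceil,\qquad\eta=m^{-2^{2-L}},\qquad s=\lceil\eta m/\kappa\rceil .
\]
Let $n$ be the largest power of two that is at most $d/2$ and satisfies \eqref{eq:n}. Since $R\ge\log m$, the condition on $\gamma$ in Lemma~\ref{lem:store} holds when $\gamma\le c_0/\sqrt2$. Moreover,
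\[
sR\ge m^{1-2^{2-L}}/C_1\ge c\,k^{1-2^{2-L}}/\log k ,
\]
so $n|J|$ is at least the claimed bound. Take $v_i$ from \eqref{eq:embed}, and $u_1,\dots,u_m$ from Lemma~\ref{lem:address}. We show that the points
\[
x_{il}=\tfrac14(v_i,u_l,0,\dots,0)\in\X,\qquad i\in[n],\ l\in J,
\]
are $\U$-shattered.

\emph{The network.} Fix labels $y_{il}$. For each $i$ choose a codeword $(a^i,b^i)$ with $\I[b^i_l>\theta]=y_{il}$ for all $l\in J$. For $2\le t\le L$, set $(a^{i,t},P_t)=(b^i,O^\top)$ if $L-t$ is even, and $(a^{i,t},P_t)=(a^i,O)$ if $L-t$ is odd. Then $a^{i,L}=b^i$, and $\|P_ta^{i,t}-a^{i,t+1}\|_\infty\le1/8$ for $t<L$. Let $G$ store the words $a^{1,2},\dots,a^{n,2}$ as in Lemma~\ref{lem:store}.

Write $z'$ and $z''$ for the first two blocks of coordinates of an input $z$. Let $\omega$ be the staircase of the absolute value on $\{-1,0,1\}$. Define
\begin{align*}
w^2_j&=\frac1R\sum_{\nu\in I_j}\omega\big((4GTz')_\nu\big)-B, &&j\in[m],\\
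w^{t+1}&=P_t\,\rho(w^t), &&2\le t<L,\\
f(z)&=\sum_{j=1}^m\sigma\Big(w^L_j-\theta-3B\big(1-\chi_j(4z'')\big)\Big).
\end{align*}
Hidden layer $1$ computes the values of $\omega$ and $\chi_j$, using $8BRm+2m$ neurons. For $2\le t<L$, hidden layer $t$ computes $\rho(w^t)$ and carries the values $\chi_j$, using $4Bm+m$ neurons. Hidden layer $L$ has $m$ neurons. For small $c_1$ all these widths are at most $k$.

\emph{Correctness.} Let $z\in\U(x_{il})$. By \eqref{eq:embed}, $4Tz'=e_i+\xi$ with $\|\xi\|_{q^*}\le4\gamma$. On an uncorrupted row $\nu$, the function $\omega$ returns $|G_{\nu i}|$. On a corrupted row its error is at most $1$. So by \eqref{eq:store}, $|w^2_j-a^{i,2}_j|\le1/4$ for every undamaged block $j$. Hence $\Delta(w^2,a^{i,2})\le s-1\le\eta m/\kappa$. Applying Lemma~\ref{lem:decode} a total of $L-2$ times gives
\[
\Delta(w^L,b^i)\le\eta^{2^{L-2}}m/\kappa=1/\kappa<1 .
\]
Thus $\|w^L-b^i\|_\infty\le1/4$. Since $4\gamma\le1/8$, we also have $\chi_j(4z'')=\I[j=l]$. All terms of $f(z)$ with $j\ne l$ therefore vanish, and $f(z)=\sigma(w^L_l-\theta)$. As $\theta\in\mathbb Z+\frac12$, this is positive if and only if $b^i_l>\theta$, that is, if and only if $y_{il}=1$.
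\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Let $w=\lfloor k/8\rfloor$ and $\ell=\min\{w,\max\{1,\lfloor(L-1)/3\rfloor\}\}$, so that $\ell\ge cL$. With the vectors of Lemma~\ref{lem:address}, consider the $w^2\ell^2$ points $\frac14(u_i,u_j,u_s,u_t,0,\dots,0)$ for $i,j\in[w]$ and $s,t\in[\ell]$. Given labels $y_{ijst}$, put $\beta_{ijs}=\sum_ty_{ijst}2^{-t}\in[0,1)$.

The first hidden layer uses $8w$ neurons to compute the indicator vectors of $i,j,s,t$. By Lemma~\ref{lem:address} these are exact under every perturbation. Each of the next $\ell$ layers carries these vectors and a running sum. The $s'$-th of these layers also has the $w$ neurons
\[
\sigma\Big(\sum_{i'}\beta_{i'j's'}\,\I[i'=i]+\I[j'=j]+\I[s'=s]-2\Big),\qquad j'\in[w],
\]
whose outputs are added to the sum. The final sum is $\beta_{ijs}$. The index $t$ is a linear function of its indicator vector, so Lemma~\ref{lem:bits} returns $y_{ijst}$. At most $L$ hidden layers are used.
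\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $k$, the assumption $L\ge\log_2\log_2k$ gives $L\ge3$ and $k^{2^{2-L}}\le16$. So Theorem~\ref{thm:deep} yields $\VCU=\tilde\Omega(kD)$. Together with Proposition~\ref{prop:inner} and Theorem~\ref{thm:upper}, this determines $\VCU$. Theorem~\ref{thm:rs}, Proposition~\ref{prop:inner} and $\RS\ge\VCU$ give $\RS\ge c(kdL+k^2L^2)$. In the other direction, (F1) gives $\RS\le\VC=\tilde O(kdL+k^2L^2)$. The sample sizes follow from Theorem~\ref{thm:known}.
\end{proof}

\section{Proofs for Section~\ref{sec:shallow}}\label{app:shallow}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
It suffices to treat $L=1$. Let $m=2^r$ be the largest power of two that is at most $c_1k/\log k$, for a small absolute constant $c_1$. Identify $[m]$ with $\{0,1\}^r$. Take $J,\theta$ from Lemma~\ref{lem:code} for the orthogonal matrix $O_{lj}=(-1)^{\langle l,j\rangle}/\sqrt m$. Put $R=1$ and $s=\lceil\sqrt m/(8B)\rceil$. Let $n$ be the largest power of two that is at most $d/2$ and satisfies \eqref{eq:n}. Then $n|J|$ is at least the claimed bound. The assumption $\gamma\le c/\log k$ gives both the condition on $\gamma$ in Lemma~\ref{lem:store} and $4r\gamma\le1/8$. We show that the points
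\[
x_{il}=\tfrac14\big(v_i,\ r^{-1/p}\,l,\ 0,\dots,0\big)\in\X,\qquad i\in[n],\ l\in J,
\]
are $\U$-shattered.

Given labels $y_{il}$, choose codewords $(a^i,b^i)$ with $\I[b^i_l>\theta]=y_{il}$ for all $l\in J$. Let $G$ store $a^1,\dots,a^n$ as in Lemma~\ref{lem:store}. Let $\pi$ be the staircase of $t\mapsto(-1)^t$ on $\{-r-1,\dots,r+1\}$. Writing $z',z''$ for the first two blocks of coordinates of $z$, define
\[
f(z)=-\theta-\frac1{2\sqrt m}\sum_{j\in\{0,1\}^r}\ \sum_{\nu\in I_j}\pi\Big(4r^{1/p}\langle j,z''\rangle+(4GTz')_\nu\Big).
\]
This network has one hidden layer, with $8Bm(r+1)\le k$ neurons.

Let $z\in\U(x_{il})$. Then $4Tz'=e_i+\xi$ with $\|\xi\|_{q^*}\le4\gamma$. By H\"older's inequality, $4r^{1/p}\langle j,z''\rangle$ is within $4r\gamma\le1/8$ of $\langle j,l\rangle$. Since $R=1$, an undamaged block $I_j$ has no corrupted row. For its rows, the argument of $\pi$ is therefore within $1/4$ of the integer $\langle j,l\rangle+G_{\nu i}$. By \eqref{eq:store}, the inner sum for such a block equals
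\[
(-1)^{\langle j,l\rangle}\sum_{\nu\in I_j}\big(1-2|G_{\nu i}|\big)=-2\,(-1)^{\langle j,l\rangle}a^i_j .
\]
For a damaged block, the inner sum differs from this value by at most $4B$. At most $s-1<\sqrt m/(8B)$ blocks are damaged, so $|f(z)+\theta-(Oa^i)_l|\le1/4$. Since $(a^i,b^i)$ is a codeword, $|f(z)+\theta-b^i_l|\le3/8$. As $\theta\in\mathbb Z+\frac12$, we conclude that $f(z)>0$ if and only if $b^i_l>\theta$, that is, if and only if $y_{il}=1$.
\end{proof}

\end{document}
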